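# A Drift Proof of the Sample Complexity Bound for Lifelong Reinforcement Learning with Options

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that meets many related tasks can store what it learns as options and reuse them later. Brunskill & Li (2014) bounded the total sample complexity of such an agent. We give a shorter, self-contained proof of their bound and of the two semi-Markov results on which it rests. The proof follows a bounded potential that rises on average when the agent makes a mistake, and can fall on average only when the agent is surprised. This one-step calculation replaces horizon truncation, escape probabilities and the semi-Markov simulation lemma. The same drift lemma bounds the time needed to collect data for option discovery. Two small examples settle how the original statements must be read.

## 1. Introduction

Experience with one task ought to make related tasks easier to learn. Options (Sutton et al., 1999) offer a way to achieve this: behavior that was useful before becomes a single action, and the learner may have fewer choices to explore. Brunskill & Li (2014), hereafter BL, made this idea quantitative. Their main result, Theorem 3, bounds the sample complexity of an agent that solves some tasks, extracts options from them, and uses those options from then on. It builds on a generic theorem for semi-Markov decision processes (their Theorem 1) and an analysis of SMDP-RMAX (their Theorem 2).

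Much of that proof is inherited. The generic theorem adapts an argument of Strehl et al. (2006), which truncates the horizon, compares the learner with a stationary policy in an auxiliary model, bounds a probability of escape, and counts escapes over blocks of time. BL add a simulation lemma for semi-Markov processes. For the first tasks they also invoke the analysis of E³ and a coverage argument of Brunskill & Li (2013).

We replace this machinery with one drift lemma and one estimation lemma, each proved in a few lines. First, we obtain the generic theorem from a single Bellman backup, and remove a logarithmic factor from it. Second, we analyze SMDP-RMAX using only the monotonicity of its Bellman operator. Third, we prove the lifelong bound, using the drift lemma again for coverage. Beyond elementary dynamic programming, the only outside results we need are the inequalities of Ville and Bernstein. Our Theorems 1–3 are numbered to match those of BL.

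## 2. Background and Setting

A semi-Markov decision process (SMDP) has a finite set $\mathcal X$ of state–action pairs and a discount $\gamma\in[0,1)$. Playing $x=(s,a)$ returns a triple $(r,\tau,s')$ whose law depends only on $x$. Here $\tau\ge1$ is an integer waiting time, $s'$ is the next state, and $r$ is the discounted sum of $\tau$ one-step rewards in $[0,1]$. An MDP is the case $\tau\equiv1$. For a function $v$ on states, write

$$B_xv=\mathbf E_x[r+\gamma^\tau v(s')],\qquad P_xv=\mathbf E_x[v(s')],\qquad \gamma_x=\mathbf E_x[\gamma^\tau].$$

The optimal value satisfies $V^*(s)=\max_aB_{(s,a)}V^*$ (Puterman, 1994). Let $N_x$ be the number of possible successors of $x$, and let $\bar\gamma_s=\max_a\gamma_{(s,a)}$. As in BL, these quantities, or upper bounds on them, are used to set the algorithm's thresholds. Also as in BL, waiting times satisfy

$$\mathbf E_x\tau<L,\qquad \Pr\nolimits_x(|\tau-\mathbf E_x\tau|\ge\lambda)\le2e^{-C\lambda^2}.$$

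The known constant $V_{\max}\le1/(1-\gamma)$ bounds $V^*$ and the one-step rewards. We require it to set the scale of $r$ too, in the weak sense that

$$\Pr\nolimits_x(r>4V_{\max}z)\le2e^{-z}\qquad(z\ge0).\tag{1}$$

This holds whenever $r\le V_{\max}$. It therefore holds for deterministic rewards, and for $V_{\max}=1/(1-\gamma)$, which is the range BL use to estimate rewards. It also holds automatically for options (Lemma 3), so it adds no hypothesis to the lifelong theorem.

An algorithm maps histories to actions. Let $\mathcal F_t$ be the history up to the state $s_t$ of decision epoch $t$, and let $\mathbf E_t$ denote expectation given $\mathcal F_t$. The algorithm plays $x_t$ and observes $(r_t,\tau_t,s_{t+1})$. Its expected discounted return from epoch $t$ onward, $J_t\ge0$, satisfies

$$J_t=\mathbf E_t[r_t+\gamma^{\tau_t}J_{t+1}].\tag{2}$$

**Definition 1** (BL) *Epoch $t$ is a* mistake *if $J_t\le V^*(s_t)-\epsilon$. Writing $I_t$ for the indicator of this event, the* sample complexity *is $\sum_t\tau_tI_t$.*

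Note that $I_t$ is $\mathcal F_t$-measurable. We assume $\epsilon\le V_{\max}$, since otherwise there are no mistakes. If a task is stopped after finitely many steps, $J_t$ refers as usual to the algorithm continued indefinitely, so stopping only removes terms from the sum. The notation $\tilde O$ hides logarithmic factors.

## 3. Learning in SMDPs

### 3.1. A Drift Lemma and a Generic Theorem

A bounded potential cannot gain much more than it loses. In the next lemma, $c_t$ is a gain and $b_t$ is an allowance for losses. All proofs are given in full in Sections 8–10.

**Lemma 1** *Let $W_t$ be $\mathcal F_t$-measurable and $b_t,c_t$ be $\mathcal F_{t+1}$-measurable, all with values in $[0,U]$. Suppose that for all $t\ge1$,*

$$\mathbf E_t[W_{t+1}+b_t-c_t]\ge W_t.\tag{3}$$

*Then, with probability at least $1-\delta$, $\ \sum_tc_t\le4\sum_tb_t+4U\ln(2/\delta)$.*

Now take any algorithm, and any $\mathcal F_t$-measurable functions $V_t$ on states with $V_t\le2V_{\max}$. Call epoch $t$ a *surprise* unless all of the following hold:

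1. (Optimism) $V_t(s_t)\ge V^*(s_t)-\epsilon/2$;
2. (Small residual) $V_t(s_t)\le B_{x_t}V_t+\frac\epsilon4(1-\gamma_{x_t})$;
3. (No update) $V_{t+1}=V_t$.

**Theorem 1** *Fix $\zeta\ge1$ and put $K=\frac{32V_{\max}}{\epsilon}\left(\zeta+\ln\frac2\delta\right)$. With probability at least $1-2\delta$, either there are more than $\zeta$ surprises, or the sample complexity is at most*

$$K\left(\frac1{1-\gamma}+L+\sqrt{\frac1C\ln\frac{2K}{\delta(1-\gamma)}}\right).$$

The potential is $\left(V_t(s_t)-J_t-\epsilon/2\right)_+$, where $y_+=\max\{y,0\}$. It measures how much more $V_t$ promises than the algorithm delivers, beyond a tolerance. Away from surprises, today's shortfall must be explained by a discounted shortfall tomorrow. Tomorrow's is therefore larger on average, and this cannot go on for long. Section 8.3 derives BL's Theorem 1 as a special case.

### 3.2. Applications to SMDP-RMAX and Options

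Let $\hat B_xv$ and $\hat P_xv$ be the averages of $r+\gamma^\tau v(s')$ and $v(s')$ over the first $m$ plays of $x$. We may regard the outcomes of each pair as drawn independently in advance, so these averages are always defined. Call $x$ *$\eta$-accurate* if

$$|\hat B_xv-B_xv|\le\eta\quad\text{and}\quad|\hat P_xv-P_xv|\le\eta\qquad\text{whenever }\|v\|_\infty\le2V_{\max}.$$

**Lemma 2** *There is an absolute constant $\kappa\ge1$ such that, for $0<\eta\le V_{\max}$, the pair $x$ is $\eta$-accurate with probability at least $1-\delta$ provided*

$$m\ge\mu(N_x,\eta,\delta):=\left\lceil\kappa\,(V_{\max}/\eta)^2\left(N_x+\ln(4/\delta)\right)\right\rceil.$$

SMDP-RMAX calls a pair $x=(s,a)$ *known* once it has been played $m_x$ times. We take

$$m_x=\mu\!\left(N_x,\ \tfrac\epsilon4(1-\bar\gamma_s),\ \tfrac{\delta}{3|\mathcal X|}\right).$$

The algorithm models a known pair by its first $m_x$ outcomes. It models an unknown pair as a one-step self-loop with reward $(1-\gamma)V_{\max}$. It always acts optimally for this model.

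**Theorem 2** *With probability at least $1-\delta$, the sample complexity of SMDP-RMAX is*

$$\tilde O\left(\frac{V_{\max}^3}{\epsilon^3}\sum_{s,a}\frac{N_{sa}}{(1-\bar\gamma_s)^2}\left(\frac1{1-\gamma}+L+\frac1{\sqrt C}\right)\right).$$

An option in an MDP $M$ consists of initiation states, a policy and termination states. Suppose every termination state of an option set $\mathcal O$ lies in the set $\mathcal S_{\mathcal O}$ of its initiation states. Then $\mathcal O$ induces an SMDP on $\mathcal S_{\mathcal O}$, whose optimal value is at most $V_M^*$. The next lemma lets us apply Theorem 2 to this SMDP with the same $V_{\max}$ as for $M$.

**Lemma 3** *If $V_{\max}$ bounds the optimal value and the one-step rewards of an MDP, then every option in that MDP satisfies (1).*

## 4. Lifelong Learning with Discovered Options

### 4.1. Setup

The agent faces $T$ tasks of $H$ steps each, taken from a family $\mathcal M$ of MDPs. The tasks share $S$ states, $A$ actions, $\gamma$ and $V_{\max}$, and each primitive pair has at most $N$ successors.

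The agent is given $O^*$ candidate options. A set $\mathcal O$ of at most $\bar O$ candidates is *admissible* if $\mathcal S_{\mathcal O}$ contains the tasks' start states and all termination states of $\mathcal O$. For the set in use, $N_{so},\bar\gamma_s,L,C$ denote bounds valid in every task.

Let $V_M^{\mathcal O}$ be the best value attainable in $M$ with options from $\mathcal O$. Define the loss

$$\ell_M(\mathcal O)=\max_{s\in\mathcal S_{\mathcal O}}\left(V_M^*(s)-V_M^{\mathcal O}(s)\right).$$

We make BL's four assumptions, writing $\epsilon_0<\epsilon$ for their $\varepsilon$.

1. Tasks are drawn i.i.d. from a distribution $\nu$ on $\mathcal M$.
2. Some admissible $\bar{\mathcal O}$ has $\ell_M(\bar{\mathcal O})\le\epsilon_0$ for all $M\in\mathcal M$.
3. If an admissible $\mathcal O$ has $\ell_M(\mathcal O)>\epsilon$ for some $M\in\mathcal M$, then such tasks have $\nu$-probability at least $p_{\min}$.
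4. In every task, any state can be reached from any other in expected time at most $D$, where $D\ge1$.

BL print the third assumption for subsets of $\bar{\mathcal O}$. We state it for sets of candidates, as it is used in their Section 10.1.

### 4.2. The Lifelong Bound

BL leave the details of their phase-1 variant of E³ open. We use the following *explorer*. A state is known once each of its actions has been played $m$ times. At an unknown state, the explorer plays a least-played action. At a known state, it follows a policy that minimizes the expected time to reach an unknown state under the estimates $\hat P$. It finishes when all states are known.

**Lemma 4** *Suppose Assumption 4 holds, $\eta\le V_{\max}/(2D)$ and $m\ge\ln(2/\delta)$. With probability at least $1-\delta$, either some pair is not $\eta$-accurate, or the explorer finishes within $48DSAm$ steps.*

E³ stops exploring when unknown states are too hard to reach, and we use a time limit for the same purpose. Set

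$$F=2(O^*)^{\bar O},\qquad T_1=\left\lceil p_{\min}^{-1}\ln\frac F\delta\right\rceil,\qquad\delta_1=\frac{\delta}{12T_1},$$

$$\eta=\frac{(\epsilon-\epsilon_0)(1-\gamma)}4,\qquad m=\mu\!\left(N,\eta,\frac{\delta_1}{SA}\right),\qquad D_0=\frac{V_{\max}}{\epsilon(1-\gamma)}.$$

The two-phase algorithm is as follows.

- **Phase 1.** In each of the first $T_1$ tasks, run the explorer until it finishes or $\lceil48D_0SAm\rceil$ steps have passed. Then run a fresh SMDP-RMAX on primitive actions, with confidence parameter $\delta_1$.
- **Discovery.** Choose an admissible $\hat{\mathcal O}$ that passes BL's test $\ell_{\hat M}(\hat{\mathcal O})\le(\epsilon+\epsilon_0)/2$ on the empirical model $\hat M$ of every fully explored task. If none passes, choose any admissible set.
- **Phase 2.** In each remaining task, run SMDP-RMAX with $\hat{\mathcal O}$ and confidence parameter $\delta/(4T)$. As in BL, mistakes are counted in the induced SMDP.

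**Theorem 3** *For $T\ge T_1$, the following hold together with probability at least $1-\delta$.*

*(a) For every $D$ and $H$, the total sample complexity over the $T$ tasks is*

$$\tilde O\left(\frac{T_1SANV_{\max}^3}{\epsilon(\epsilon-\epsilon_0)^2(1-\gamma)^3}+\frac{(T-T_1)V_{\max}^3}{\epsilon^3}\sum_{s,o}\frac{N_{so}}{(1-\bar\gamma_s)^2}\left(\frac1{1-\gamma}+L+\frac1{\sqrt C}\right)\right),\tag{4}$$

*where the sum is over the state–option pairs of $\hat{\mathcal O}$.*

*(b) If $D\le D_0$ and $H\ge48DSAm$, then every phase-1 task is fully explored, some set passes the test, and $\ell_M(\hat{\mathcal O})\le\epsilon$ for all $M\in\mathcal M$.*

Part (a) is the bound of BL's Theorem 3. Part (b) is the guarantee argued in the proof of their Lemma 4, and its horizon is theirs up to logarithmic factors. It implies that every phase-2 epoch that is not a mistake has value within $2\epsilon$ of $V_M^*$.

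BL state no upper limit on $D$, but Section 5 shows that one is needed for (4) and the conclusion of (b) to hold together. For $D>D_0$, one can replace $D_0$ by $D$ and $\eta$ by $\min\{\eta,V_{\max}/(2D)\}$. The same proof then gives (b), with $O(T_1DSAm)$ added to (4).

## 5. Two Limiting Examples

The bound (4) does not depend on $D$, yet identifying good options may require a visit to a remote state.

**Proposition 1** *Fix $\gamma$ and $\epsilon<1$. For every $D\ge1$ there are two problems satisfying Assumptions 1–4, with all other parameters in (4) independent of $D$, for which the following holds. Suppose that in each problem, with probability at least $3/4$, an algorithm makes at most $n$ mistakes in phase 1 and returns an admissible set of loss at most $\epsilon$. Then $n\ge D/4$.*

Thus no choice of phase-1 algorithm gives both guarantees for unrestricted $D$. Similarly, an SMDP that does not come from options needs some condition on the scale of its rewards.

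**Proposition 2** *If (1) is dropped, no algorithm satisfies the bound of Theorem 2 on all SMDPs.*

## 6. Related Work

The bounds of Theorems 2 and 3, the two-phase design and the discovery test are due to BL. So is the last step of our proof of Theorem 3(b), an Occam argument (Blumer et al., 1987). The algorithms descend from RMAX (Brafman & Tennenholtz, 2002; Kakade, 2003) and E³ (Kearns & Singh, 2002). Guo & Brunskill (2015) also use an explorer of this kind under a diameter bound. Our three conditions are one-step versions of those of Strehl et al. (2006; 2009). We know of no other proof of BL's bounds. Later analyses of options treat other criteria, such as regret (Fruit & Lazaric, 2017) and best-policy identification (Jonsson et al., 2026).

The closest techniques come from MDPs. Pazis & Parr (2013) analyze exploration through Bellman errors. Zhang et al. (2021) reduce sample complexity to a sum of clipped Bellman errors by unrolling over an effective horizon. Clipping also appears in Simchowitz & Jamieson (2019). He et al. (2021) bound discounted regret using a one-step recursion for the gap between the optimistic value and the learner's value. We clip that gap itself and treat it as a potential. This avoids unrolling, and it produces the weight $1-\gamma^\tau$ that accounts for waiting times.

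Our probabilistic tools are of familiar types. Lemma 1 is an exponential drift estimate in the tradition of Hajek (1982), close to the multiplicative Azuma inequality (Kuszmaul & Qi, 2021). The union bound in Lemma 2 follows Weissman et al. (2003). Lemma 3 is a discrete form of a lemma of Khas'minskii (1959), and Fruit & Lazaric (2017) already observed that option rewards are sub-exponential.

## 7. Future Work and Conclusions

One drift lemma accounts for the mistakes of an optimistic learner, the tails of option rewards, and the time needed to explore a task. Together with a uniform estimate of one Bellman backup, it gives the lifelong bound. We have not tried to improve the polynomial factors. It would be interesting to know whether a variance-sensitive potential gives sharper rates with an equally short proof.

## References

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

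Brafman, R. I. and Tennenholtz, M. R-max—a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 3:213–231, 2002.

Brunskill, E. and Li, L. Sample complexity of multi-task reinforcement learning. In *UAI*, pp. 122–131, 2013.

Brunskill, E. and Li, L. PAC-inspired option discovery in lifelong reinforcement learning. In *ICML*, PMLR 32(2):316–324, 2014.

Fruit, R. and Lazaric, A. Exploration–exploitation in MDPs with options. In *AISTATS*, 2017. arXiv:1703.08667.

Guo, Z. and Brunskill, E. Concurrent PAC RL. In *AAAI*, 2015.

Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

He, J., Zhou, D., and Gu, Q. Nearly minimax optimal reinforcement learning for discounted MDPs. In *NeurIPS*, 2021. arXiv:2010.00587.

Jonsson, A., Kaufmann, E., Tedeschi, G., and Steccanella, L. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.

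Kakade, S. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.

Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

Khas'minskii, R. Z. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4(3):309–318, 1959.

Kuszmaul, W. and Qi, Q. The multiplicative version of Azuma's inequality, with an application to contention analysis. arXiv:2102.05077, 2021.

Pazis, J. and Parr, R. PAC optimal exploration in continuous space Markov decision processes. In *AAAI*, 2013.

Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.

Simchowitz, M. and Jamieson, K. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *NeurIPS*, 2019.

Strehl, A. L., Li, L., and Littman, M. L. Incremental model-based learners with formal learning-time guarantees. In *UAI*, pp. 485–493, 2006.

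Strehl, A. L., Li, L., and Littman, M. L. Reinforcement learning in finite MDPs: PAC analysis. *JMLR*, 10:2413–2444, 2009.

Sutton, R. S., Precup, D., and Singh, S. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112:181–211, 1999.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, HP Laboratories, 2003.

Zhang, Z., Zhou, Y., and Ji, X. Model-free reinforcement learning: From clipped pseudo-regret to sample complexity. In *ICML*, 2021. arXiv:2006.03864.

## 8. Further Details for Section 3

We use two textbook inequalities.

- *Ville.* A nonnegative supermartingale satisfies $\Pr(\sup_tZ_t\ge z)\le\mathbf EZ_1/z$.
- *Bernstein* (Vershynin, 2018, Section 2.8). Let $Y_1,\dots,Y_m$ be i.i.d. with $\Pr(|Y_i|>\sigma z)\le2e^{-z}$ for all $z\ge0$. For $0<\eta\le\sigma$, their average differs from its mean by more than $\eta$ with probability at most $2\exp(-\kappa_1m\eta^2/\sigma^2)$, where $\kappa_1>0$ is absolute.

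### 8.1. Proof of Lemma 1

Rescale so that $U=1$, and put $G_t=3-W_t\in[2,3]$. By convexity, $e^{c/4}\le1+c/3$ and $e^{-b}\le1-b/2$ on $[0,1]$. Hence

$$G_{t+1}e^{c_t/4-b_t}\le G_{t+1}\left(1+\frac{c_t}3-\frac{b_t}2\right)\le G_{t+1}+c_t-b_t.$$

By (3), the right side has conditional mean at most $G_t$. So $Z_t=G_t\exp\sum_{i<t}(c_i/4-b_i)$ is a nonnegative supermartingale with $Z_1\le3$. With probability at least $1-\delta$ it stays below $3/\delta$, and then $\sum_{i<t}(c_i/4-b_i)\le\ln(2/\delta)$ for all $t$. ∎

### 8.2. Proof of Theorem 1

Put $\alpha=\epsilon/4$, $U=2V_{\max}$ and $\Delta_t=V_t(s_t)-J_t-2\alpha$. We verify (3) for

$$W_t=(\Delta_t)_+,\qquad c_t=\alpha(1-\gamma^{\tau_t})I_t,\qquad b_t=U\cdot\mathbb I(t\text{ is a surprise}).$$

Conditions 1 and 2 are decided by $\mathcal F_t$. If either fails, then $b_t=U$, and (3) holds because $W_t\le U-2\alpha$ and $c_t\le\alpha$.

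Suppose both hold, and let $Y=V_t(s_{t+1})-J_{t+1}-2\alpha$. Then $W_{t+1}+b_t\ge Y_+$: there is equality if $V_{t+1}=V_t$, and otherwise $b_t=U\ge Y_+$. Subtracting (2) from condition 2 gives

$$\Delta_t\le\mathbf E_t\left[\gamma^{\tau_t}Y-\alpha(1-\gamma^{\tau_t})\right]\le\mathbf E_t[W_{t+1}+b_t-c_t].$$

If $\Delta_t\ge0$, this is (3). If $\Delta_t<0$, condition 1 gives $J_t>V^*(s_t)-\epsilon$. Then $c_t=W_t=0$, and (3) is trivial.

By Lemma 1, outside an event of probability $\delta$, having at most $\zeta$ surprises implies

$$\sum_t(1-\gamma^{\tau_t})I_t\le K.\tag{5}$$

In particular, there are then at most $K/(1-\gamma)$ mistakes.

It remains to restore the weights $\tau_t$. Choose $\lambda>0$ with $2e^{-C\lambda^2}=\delta(1-\gamma)/K$. The epoch of the $j$-th mistake is a stopping time. So, outside another event of probability $\delta$, each of the first $\lfloor K/(1-\gamma)\rfloor$ mistakes lasts at most $L+\lambda$ steps. Since $\tau\gamma^\tau\le1+\gamma+\dots+\gamma^{\tau-1}$, we have

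$$\tau=\tau\gamma^\tau+\tau(1-\gamma^\tau)\le(1-\gamma^\tau)\left(\frac1{1-\gamma}+\tau\right).$$

Summing over the mistakes and using (5) gives $\sum_t\tau_tI_t\le K\left(\frac1{1-\gamma}+L+\lambda\right)$. ∎

### 8.3. Recovering the Generic Theorem of BL

This subsection is not needed for the other results. BL consider the greedy policy $\pi_t$ of estimates $Q_t$, taken as usual to be at most $V_{\max}$, with a fixed rule for ties. Their known set $\mathcal K_t$ changes only when $Q_t$ changes or an unknown pair is played. Their model $M_{\mathcal K_t}$ agrees with the true SMDP on $\mathcal K_t$, and makes every other pair $x$ a self-loop of value $Q_t(x)$. They assume that, with probability $1-\delta/2$, at most $\zeta$ epochs involve an update or an unknown pair, and that for all $t$,

$$V^*(s_t)-\epsilon/4\le\max_aQ_t(s_t,a)\le V^{\pi_t}_{M_{\mathcal K_t}}(s_t)+\epsilon/4.$$

Take $V_t=V^{\pi_t}_{M_{\mathcal K_t}}$. The rewards before the first unknown pair contribute at most $V_{\max}$, and so does the self-loop, so $V_t\le2V_{\max}$. The display gives condition 1. At a known pair $V_t(s_t)=B_{x_t}V_t$, which gives condition 2. If there is also no update, condition 3 holds. So there are at most $\zeta$ surprises. Theorem 1 with $\delta/4$ in place of $\delta$ now gives BL's bound, without the factor $\ln\frac1{\epsilon(1-\gamma)}$ on its term $\frac1{1-\gamma}$.

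### 8.4. Proof of Lemma 2

Both errors are affine in the $N_x$ relevant coordinates of $v$. Their absolute values are therefore largest at one of the $2^{N_x}$ vertices with coordinates $\pm2V_{\max}$.

Fix a vertex. Each averaged variable $Y$ has $|Y|\le r+2V_{\max}$, so $\Pr(|Y|>8V_{\max}z)\le2e^{-z}$. This follows from (1) for $z\ge1/2$ and is trivial for $z<1/2$. By Bernstein's inequality and a union bound, accuracy fails with probability at most

$$4\cdot2^{N_x}\exp\left(-\kappa_1m\eta^2/(64V_{\max}^2)\right).$$

This is at most $\delta$ for $\kappa=\max\{1,64/\kappa_1\}$. ∎

### 8.5. Proof of Theorem 2

Let $\alpha=\epsilon/4$. By Lemma 2, with probability at least $1-\delta/3$, every pair $x$ is $\alpha(1-\gamma_x)$-accurate. Let $\hat V_t$ be the optimal value of the algorithm's model at epoch $t$. We claim that on this event

$$V^*-\alpha\le\hat V_t\le V^*+V_{\max}.\tag{6}$$

The model's Bellman operator is a monotone contraction with fixed point $\hat V_t$. It therefore suffices to show that it does not decrease the left side of (6) and does not increase the right side.

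At an unknown pair, the backup of a function $u$ is $(1-\gamma)V_{\max}+\gamma u(s)$. This moves $u(s)$ toward $V_{\max}$, which lies between the two sides. At a known pair $x=(s,a)$, accuracy gives

$$\hat B_x(V^*-\alpha)\ge B_xV^*-\alpha\gamma_x-\alpha(1-\gamma_x)=B_xV^*-\alpha,$$

$$\hat B_x(V^*+V_{\max})\le B_xV^*+V_{\max}\gamma_x+\alpha(1-\gamma_x)\le V^*(s)+V_{\max}.$$

Using an optimal action for the lower bound and all actions for the upper bound proves (6).

Apply Theorem 1, with confidence parameter $\delta/3$, to $V_t=\min\{\hat V_t,2V_{\max}\}$. On the accuracy event, (6) gives $V_t=\hat V_t$, $\|V_t\|_\infty\le2V_{\max}$ and condition 1. If $x_t$ is known, the model does not change, and

$$V_t(s_t)=\hat B_{x_t}V_t\le B_{x_t}V_t+\alpha(1-\gamma_{x_t}).$$

So only plays of unknown pairs can be surprises. Their number is at most

$$\zeta=\sum_xm_x=\tilde O\left(\frac{V_{\max}^2}{\epsilon^2}\sum_{s,a}\frac{N_{sa}}{(1-\bar\gamma_s)^2}\right),$$

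and the bound follows. ∎

### 8.6. Proof of Lemma 3

Run the option and continue arbitrarily after it ends. Let $t$ count primitive steps, and take

$$U=V_{\max},\qquad W_t=V_{\max}-\gamma^{t-1}V_M^*(s_t),\qquad c_t=\gamma^{t-1}r_t,\qquad b_t=0.$$

Then (3) follows from $\mathbf E_t[r_t+\gamma V_M^*(s_{t+1})]\le V_M^*(s_t)$. The option's reward is at most $\sum_tc_t$. Lemma 1 with $\delta=2e^{-z}$ gives (1) for $z>\ln2$, and (1) is trivial otherwise. ∎

## 9. Further Details for Section 4

### 9.1. Proof of Lemma 4

Call step $t$ *live* if some state is unknown and all pairs at known states are $\eta$-accurate. This is decided by $\mathcal F_t$, and a step that is not live is never followed by one that is. At a live step, rescaling the accuracy bound shows that every pair $x$ at a known state satisfies

$$|\hat P_xf-P_xf|\le\eta D/V_{\max}\le\tfrac12\qquad\text{for all }f\text{ with values in }[0,2D].\tag{7}$$

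Let $h_t$ and $\hat h_t$ be the least expected times to reach a currently unknown state, under $P$ and $\hat P$ respectively. Then $h_t\le D$. At a known state $s$, an action attaining $h_t$ has $P_xh_t=h_t(s)-1$, so (7) gives $1+\hat P_x(2h_t)\le2h_t(s)$. Iterating this inequality yields $\hat h_t\le2h_t\le2D$.

If $s_t$ is known, the explorer's action has $\hat P_{x_t}\hat h_t=\hat h_t(s_t)-1$. A second use of (7) gives

$$P_{x_t}\hat h_t\le\hat h_t(s_t)-\tfrac12.\tag{8}$$

We apply Lemma 1 with $U=3D$. At live steps, put

$$W_t=2D-\hat h_t(s_t),\qquad c_t=\tfrac12,\qquad b_t=3D\cdot\mathbb I(s_t\text{ is unknown}).$$

At other steps, put $W_t=2D$ and $b_t=c_t=0$, so that (3) is trivial. A live step from a known state changes neither the estimates nor the known set, so (3) follows from (8). At a live step from an unknown state, (3) holds because $3D-\frac12\ge2D$.

At most $SAm$ steps are taken from unknown states. Hence, with probability at least $1-\delta$, the number of live steps is at most $24D(SAm+\ln(2/\delta))\le48DSAm$. If all pairs are accurate, every step before the explorer finishes is live. ∎

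### 9.2. Proof of Theorem 3

*Part (a).* In each phase-1 task the explorer takes at most

$$\lceil48D_0SAm\rceil=\tilde O\left(\frac{SANV_{\max}^3}{\epsilon(\epsilon-\epsilon_0)^2(1-\gamma)^3}\right)$$

steps, and we count all of them as mistakes. Apply Theorem 2 to each run of SMDP-RMAX, conditionally on its task and on the history before the run. A phase-1 run has $\tau\equiv1$ and costs $\tilde O\left(SANV_{\max}^3/(\epsilon^3(1-\gamma)^3)\right)$, which is within the same bound. By Lemma 3, Theorem 2 also applies to the phase-2 runs, and these give the second term of (4). The total failure probability is at most $T_1\delta_1+\delta/4=\delta/3$.

*Part (b).* Since $D\le D_0$, we have $\eta\le V_{\max}/(2D)$. Also $m\ge\ln(2/\delta_1)$. By Lemmas 2 and 4, outside an event of probability $2T_1\delta_1=\delta/6$, every phase-1 task is fully explored and all its pairs are $\eta$-accurate.

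Fix such a task $M$. Consider all deterministic policies that map state sequences to primitive actions. Let $e_k$ be the largest difference between the $k$-step values of such a policy in $M$ and in $\hat M$. Its $(k+1)$-step values have the form $B_xv$ and $\hat B_x\hat v$, where $0\le v\le V_{\max}$ and $\|v-\hat v\|_\infty\le e_k$. Thus $e_{k+1}\le\eta+\gamma e_k$, and since $e_0=0$,

$$e_k\le\frac{\eta}{1-\gamma}=\frac{\epsilon-\epsilon_0}{4}\qquad\text{for all }k.$$

Each of $V^*$ and $V^{\mathcal O}$ is a supremum over a class of these policies that does not depend on the model. Therefore

$$|\ell_{\hat M}(\mathcal O)-\ell_M(\mathcal O)|\le(\epsilon-\epsilon_0)/2\qquad\text{for every admissible }\mathcal O.$$

So $\bar{\mathcal O}$ passes the test, and any set that passes has true loss at most $\epsilon$ on all phase-1 tasks.

Finally, there are at most $(O^*)^{\bar O}=F/2$ admissible sets. By Assumptions 1 and 3, the probability that one of them has loss at most $\epsilon$ on all $T_1$ tasks, but not on all of $\mathcal M$, is at most $(F/2)e^{-p_{\min}T_1}\le\delta/2$. The failure probabilities in the two parts add up to at most $\delta/3+\delta/6+\delta/2=\delta$. ∎

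## 10. Further Details for Section 5

### 10.1. Proof of Proposition 1

There are states $0,1$ and actions $a_1,a_2$, and tasks start at $0$. At state $0$, action $a_1$ pays $1$ and stays. Action $a_2$ pays $0$ and moves to state $1$ with probability $1/D$, and otherwise stays. At state $1$, both actions return to $0$; in the MDP $M_i$, action $a_i$ pays $1$ there and the other pays $0$. Problem $i$ has $\mathcal M=\{M_i\}$.

There are two candidates $o_1,o_2$, each available everywhere and lasting one step. Option $o_j$ plays $a_1$ at state $0$ and $a_j$ at state $1$. In $M_i$ the set $\{o_i\}$ has loss $0$ and the other singleton has loss $1$. So the assumptions hold with $\bar O=1$, $\epsilon_0=0$ and $p_{\min}=1/2$.

The two problems look the same until state $1$ is reached. In one of them, therefore, the algorithm returns the correct set without reaching state $1$ with probability at most $1/2$. Since $V^*\equiv1/(1-\gamma)$, every play of $a_2$ at state $0$ is a mistake. The probability of reaching state $1$ with at most $n$ mistakes is thus at most $n/D$. Hence $3/4\le1/2+n/D$. ∎

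### 10.2. Proof of Proposition 2

Take one state, two actions, $\tau\equiv k$ and $\gamma=1-1/k$, where $k$ is a multiple of $4$. One action never pays. The other pays $1$ on all $k$ steps with probability $1/k$, and otherwise pays nothing. Then $V^*=1$ and $\gamma^k\le1/e$, so each play of the worthless action is a mistake for $\epsilon=1/2$.

Consider the first $k/2$ actions that a given algorithm takes when it sees no reward. Make the more frequent of the two actions the worthless one. With probability at least $1/2$, no reward appears in these epochs, and the sample complexity is then at least $k^2/4$. With $V_{\max}=1$, $L=k+1$, $C=1$ and $\delta=1/4$, the bound of Theorem 2 would be $\tilde O(k)$. ∎
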